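# Accelerated gap function methods for equilibrium problems with nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium problems over a compact set with smooth convex constraints are studied under the concavity type condition used by Bigi and Passacantando. Suppose that the two arguments of the bifunction have a Lipschitz coupling. First, no choice of parameters makes the Euclidean gap function descent iteration faster than $k^{-1/2}$ in the worst case, and this order is attained under Slater's condition. Then, a method is given which solves one subproblem with linearized constraints per iteration and needs no penalty, line search or Lipschitz constant. The gap function at its $k$-th iterate is at most $O(1/k)$, for any norm and any continuous strongly convex regularizer. Under Slater's condition the constraint violation is $O(1/k^2)$, and the whole sequence converges to the solution which minimizes the regularizer. Both orders are optimal for deterministic first-order methods in Euclidean spaces of large dimension. Finally, the method is applied to monotone games.

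**Keywords.** Equilibrium problems, gap function, linearized constraints, acceleration, last-iterate convergence.

## 1 Introduction

This paper is about the *equilibrium problem*

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C, \tag{EP}$$

where $C=\{y\in D: c_i(y)\le 0,\ i=1,\dots,m\}$, the set $D\subset\mathbb R^n$ is simple, for instance a polytope, and the functions $c_i$ are convex. The quality of a point $x\in D$ is measured by the gap function and the constraint violation,

$$\varphi(x)=\max_{y\in C}\,[-f(x,y)],\qquad v(x)=\max\{0,c_1(x),\dots,c_m(x)\}.$$

Indeed, $x$ solves (EP) if and only if $\varphi(x)\le0$ and $v(x)=0$.

Descent on regularized gap functions is a classical approach to (EP) and to variational inequalities [2, 9, 12, 25]. Following Taji and Fukushima [18], Bigi and Passacantando [3] avoid nonlinear constraints in the subproblems. They replace $C$ by the outer approximation

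$$P(x)=\{y\in D: g_i(x,y)\le 0,\ i=1,\dots,m\},\qquad g_i(x,y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,$$

and they control infeasibility through an exact penalty. Under Slater's condition and the concavity type condition

$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0,\qquad\forall\,x,y\in D, \tag{1}$$

they prove that the cluster points of their algorithm are solutions. This leaves open how fast such a method is, how fast (EP) can be solved with such subproblems, and whether a convergent sequence can be produced.

We answer these questions for bifunctions with Lipschitz coupling, as defined below. Section 2 shows that the best worst-case order of the Euclidean descent iteration is $k^{-1/2}$. Section 3 modifies the iteration: the subproblem is built at a look-ahead point, the regularizer has a fixed center, and one aggregated inequality is kept. This gives $\varphi(x^k)\le O(1/k)$, with a constant which involves neither multipliers nor the curvature of the constraints. Under Slater's condition, $v(x^k)=O(1/k^2)$ and the whole sequence converges. Without Lipschitz coupling, a second parameter rule gives the order $k^{-1/2}$ and, under the assumptions of [3], convergence of the whole sequence. Section 4 discusses optimality and applications.

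The closest rates in the literature concern monotone variational inequalities, where $f(x,y)=\langle F(x),y-x\rangle$. Mirror-prox [14] has the order $1/k$ in any norm, but for the dual gap $\max_{y\in C}\langle F(y),x-y\rangle$, which can be much smaller than $\varphi(x)$. Anchored methods reach this order for $\varphi$ in the Euclidean setting, without constraints or with projections onto $C$ [5, 7, 19, 22]. For other regularizers, the order $1/k$ at the last iterate is known for games with linear utilities [4], and the order $k^{-1/2}$, up to logarithms, is known for nonlinear operators [6]. Linearized constraints are studied in [21, 23]; the method of [23] has the order $k^{-1/2}$ for the dual gap and does not need multipliers. Separate counts of operator and constraint evaluations, again for the dual gap, are studied in [20]. We are not aware of an earlier single-loop method with $\varphi(x^k)=O(1/k)$ for nonlinear monotone operators and general regularizers, even when $m=0$.

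Several ingredients are borrowed. The look-ahead point is that of accelerated methods, in particular of Nesterov's excessive gap technique [15]. Errors are absorbed by squared increments as in optimistic online learning [16]. Aggregated inequalities come from level methods [1, 10, 11], and constraints are linearized at a look-ahead point in [24] for minimization problems. For unconstrained Euclidean variational inequalities the method reduces to an anchored Popov scheme (compare [19]). What joins these ingredients here is condition (1): it makes a multiple of the single function $f(x^k,\cdot)$ behave like a cumulative loss, although no past values of $f$ are accumulated.

Let $\|\cdot\|$ be any norm on $\mathbb R^n$ and $\|\cdot\|_*$ its dual. The following assumptions are always in force.

- *The set $D$ is compact and convex with diameter $R$, and $C\neq\emptyset$. Each $c_i$ is convex and differentiable, and $\|\nabla c_i(x)-\nabla c_i(x')\|_*\le H\|x-x'\|$ on $D$.*

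- *The bifunction $f$ is continuous on $D\times D$, each $f(x,\cdot)$ is convex, $f(x,x)=0$, and*
$$f(x+t(y-x),y)\ge(1-t)f(x,y),\qquad\forall\,x,y\in D,\ t\in[0,1]. \tag{2}$$

- *The coupling $\Gamma(x,x';y,y')=f(x,y)-f(x,y')-f(x',y)+f(x',y')$ satisfies*
$$\Gamma(x,x';y,y')\le\|x-x'\|\,\sigma(\|y-y'\|),\qquad\forall\,x,x',y,y'\in D, \tag{3}$$
*for a nondecreasing $\sigma:\mathbb R_+\to\mathbb R_+$ with $\sigma(s)\to0$ as $s\downarrow0$.*

The coupling is called *$L$-Lipschitz* if $\sigma(s)=Ls$. *Slater's condition* means that $c_i(\hat y)<0$ for all $i$ at some $\hat y\in D$. These two properties are assumed only where stated. All subproblems are solved exactly.

## 2 Gap functions and descent

The assumptions cover the problems solved in [3] as well as Lipschitz monotone variational inequalities.

**Lemma 2.1.**

*a) If $f$ is continuously differentiable, then (3) holds, and (2) is equivalent to (1).*

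*b) If $F$ is monotone and $\|F(x)-F(x')\|_*\le L\|x-x'\|$ on $D$, then $f(x,y)=\langle F(x),y-x\rangle$ satisfies (2) and has $L$-Lipschitz coupling.*

**Proof.** a) Apply the mean value theorem to $f(\cdot,y)-f(\cdot,y')$. This gives (3), with $\sigma$ the modulus of continuity of $\nabla_xf$ on $D\times D$.

Let $x_t=x+t(y-x)$ and $\phi(t)=f(x_t,y)$. Condition (1) at $(x_t,y)$ reads $\phi(t)+(1-t)\phi'(t)\ge0$. Hence $\phi(t)/(1-t)$ is nondecreasing on $[0,1)$, which gives (2). Conversely, differentiating (2) at $t=0$ gives (1).

b) By monotonicity, $f(x_t,y)=(1-t)\langle F(x_t),y-x\rangle\ge(1-t)f(x,y)$. Moreover, $\Gamma(x,x';y,y')=\langle F(x)-F(x'),y-y'\rangle$. □

Penalization will appear only in the analysis. We call $\Lambda\ge0$ an *exact penalty constant* at a solution $x^*$ if

$$f(x^*,y)+\Lambda v(y)\ge0,\qquad\forall\,y\in D.$$

If the minimization of $f(x^*,\cdot)$ over $C$ has a Lagrange multiplier vector $\lambda$ for the constraints $c_i$, then $\Lambda=\|\lambda\|_1$ is such a constant. Under Slater's condition there is one at every solution.

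**Lemma 2.2.**

*a) The solution set of (EP) is nonempty, compact and convex.*

*b) If $\Lambda$ is an exact penalty constant at $x^*$, then $f(x,x^*)\le\Lambda v(x)$ for all $x\in D$.*

**Proof.** Solutions exist by Ky Fan's inequality [8]. Let $x^*$ be one, let $x\in D$, and set $x_t=x^*+t(x-x^*)$ for $t\in(0,1]$. By (2) and (3),

$$tf(x,x^*)\le f(x_t,x^*)=\Gamma(x_t,x^*;x^*,x_t)-f(x^*,x_t)\le tR\,\sigma(tR)-f(x^*,x_t).$$

In case b) we have $-f(x^*,x_t)\le\Lambda v(x_t)\le t\Lambda v(x)$. Dividing by $t$ and letting $t\downarrow0$ proves b).

If $x\in C$, then $f(x^*,x_t)\ge0$, and the same limit gives $f(x,x^*)\le0$. Conversely, suppose that $x^*\in C$ satisfies $f(x,x^*)\le0$ for all $x\in C$. Then

$$0=f(x_t,x_t)\le(1-t)f(x_t,x^*)+tf(x_t,x)\le tf(x_t,x),\qquad\forall\,x\in C,$$

so $x^*$ solves (EP) by continuity. Thus the solution set is the intersection, over $x\in C$, of the compact convex sets $\{y\in C:f(x,y)\le0\}$. □

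The next estimate allows the constraints to be linearized at a point other than the current one.

**Lemma 2.3.** *If $x,z\in D$, $y\in P(z)$, $t\in[0,1]$ and $x^+=x+t(y-x)$, then*

$$v(x^+)\le(1-t)v(x)+\tfrac H2\|x^+-z\|^2.$$

**Proof.** We have $c_i(x^+)\le g_i(z,x^+)+\frac H2\|x^+-z\|^2$ and

$$g_i(z,x^+)=(1-t)g_i(z,x)+tg_i(z,y)\le(1-t)c_i(x).\qquad\square$$

In the rest of this section the norm is Euclidean. For $\alpha>0$, let $y_\alpha(x)$ be the minimizer in

$$\varphi_\alpha(x)=-\min_{y\in P(x)}\Big\{f(x,y)+\tfrac\alpha2\|y-x\|^2\Big\}.$$

With this regularizer, the algorithm of [3] is an instance of the *descent iteration*

$$x^{k+1}=x^k+t_k\,(y_{\alpha_k}(x^k)-x^k),\qquad x^0\in D,\quad t_k\in[0,1],\quad\alpha_k>0. \tag{4}$$

Its penalty function, line search and null steps only serve to select $t_k$ and $\alpha_k$. The lower bound below holds for every way of selecting them.

**Theorem 2.1.**

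*a) For every $K\ge1$ there are a monotone affine variational inequality in $\mathbb R^2$, with $D$ a polygon, $m=0$, $L=1$ and $R\le3$, and a point $x^0\in D$, such that every sequence (4) satisfies*
$$\varphi(x^k)\ge(4k+2)^{-1/2},\qquad k=0,\dots,K.$$

*b) Suppose that the coupling is $L$-Lipschitz and Slater's condition holds. If $t_k=1/(k+1)$ and $\alpha_k=\sqrt{t_k}$, then $\max\{\varphi(x^k),v(x^k)\}=O(k^{-1/2})$.*

**Proof.** a) Let $D$ be a regular $N$-gon centered at the origin with inradius $1$. Choose $N\ge6$ so large that $\theta=\sin(\pi/N)$ satisfies $4K\theta^2\le1$. Let $J$ be the rotation by $\pi/2$, let $f(x,y)=\langle Jx,y-x\rangle$, and take $\|x^0\|=1$. Since $D$ contains the unit disc, $\varphi(x)\ge\|x\|$.

Consider one step $x^+=x+t(y-x)$ with $r=\|x\|>0$. The point $y$ is the projection of $u=x-Jx/\alpha$ onto $D$. If $u\in D$, then $y-x$ is orthogonal to $x$, and so $\|x^+\|\ge r$.

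Otherwise $y$ is on the boundary of $D$, and $\rho=\|y\|\ge1$. No symmetry axis of $D$ strictly separates $u$ from $y$, because the mirror image of $y$ would then be closer to $u$. Hence the angle between $u$ and $y$ is at most $\pi/N$ when $u$ lies on no axis, and by continuity also when it does. Since $\langle x,u\rangle>0$, it follows that $\langle x,y\rangle\ge-\theta r\rho$. Therefore

$$\begin{aligned}\|x^+\|^2&\ge(1-t)^2r^2+t^2\rho^2-2\theta t(1-t)r\rho\\&\ge(1-2\theta^2)(1-t)^2r^2+\tfrac12t^2\ \ge\ \Big(\frac1{(1-2\theta^2)r^2}+2\Big)^{-1},\end{aligned}$$

where the last inequality comes from minimizing over $t$.

In both cases $\|x^+\|^{-2}\le(1-2\theta^2)^{-1}\|x\|^{-2}+2$. Since $(1-2\theta^2)^K\ge1-2K\theta^2\ge1/2$, we get $\|x^k\|^{-2}\le2(1+2k)$ for $k\le K$.

b) Consider one step, with $\alpha\le1$ and $y=y_\alpha(x)$. Choose $s>0$ with $c_i(\hat y)\le-s$ for all $i$. Then $g_i(x,\hat y)\le-s$, so the subproblem has a multiplier vector $\lambda\ge0$. That is, $\sum_i\lambda_ig_i(x,y)=0$ and $y$ minimizes $\mathcal L(x,\cdot)$ over $D$, where

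$$\mathcal L(z,u)=f(z,u)+\tfrac\alpha2\|u-z\|^2+\sum_i\lambda_ig_i(z,u).$$

The inequality $\mathcal L(x,y)\le\mathcal L(x,\hat y)$ gives $\|\lambda\|_1\le\bar\Lambda:=(2\max|f|+R^2/2)/s$. Hence the coupling of $\mathcal L$ is $L'$-Lipschitz with $L'=L+1+\bar\Lambda H$. By strong convexity, all $u\in D$ satisfy

$$\mathcal L(x^+,u)-\mathcal L(x^+,y)\ge\tfrac\alpha2\|u-y\|^2-L'tR\|u-y\|\ge-\frac{(L'tR)^2}{2\alpha}.$$

Convexity of $c_i$ on the segment $[x,y]$ gives $g_i(x^+,y)\ge g_i(x,y)$. Together with (2), this yields

$$\mathcal L(x^+,y)\ge(1-t)f(x,y)+\tfrac\alpha2(1-t)^2\|y-x\|^2\ge-(1-t)\varphi_\alpha(x)-\tfrac12\alpha tR^2.$$

By weak duality $\varphi_\alpha(x^+)\le-\min_D\mathcal L(x^+,\cdot)$, so

$$\varphi_\alpha(x^+)\le(1-t)\varphi_\alpha(x)+\tfrac12\alpha tR^2+\frac{(L'tR)^2}{2\alpha}.$$

The quantity $\varphi_\alpha(x)+\alpha R^2/2$ is nondecreasing in $\alpha$ and is at least $\varphi(x)$. Thus $u_k=\varphi_{\alpha_k}(x^k)+\alpha_kR^2/2$ satisfies

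$$u_{k+1}\le(1-t_k)u_k+b\,t_k^{3/2},\qquad b=R^2(1+L'^2/2).$$

Multiplying by $k+1$ and summing gives $\varphi(x^k)\le u_k\le2b/\sqrt k$. By Lemma 2.3, $v(x^k)$ satisfies the same recursion with $b=HR^2/2$. □

## 3 Solution method

The norm is again arbitrary. Let $\omega:D\to\mathbb R$ be continuous and strongly convex with modulus $1$, normalized so that $\min_D\omega=0$. Set $\Omega=\max_D\omega$. Strong convexity at the midpoint of two points of $D$ gives

$$R^2\le8\Omega.$$

Examples are $\omega(y)=\|y-x^0\|_2^2/2$ with $x^0\in D$, and the normalized negative entropy on the simplex with the $\ell_1$-norm, for which $\Omega=\ln n$.

**Algorithm**

(0) Choose $M_0>0$. Let $x^0=y^0$ be the minimizer of $\omega$ over $D$, and set $Q_0=D$ and $k=1$.

(1) Select $M_k$ by Rule A or Rule B below. Set $\tau_k=3/(k+2)$, $\alpha_k=12M_k/k$ and
$$z^k=x^{k-1}+\tau_k(y^{k-1}-x^{k-1}).$$

(2) Compute $y^k=\arg\min\{f(z^k,y)+\alpha_k\omega(y):\ y\in P(z^k)\cap Q_{k-1}\}$.

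(3) Set $x^k=x^{k-1}+\tau_k(y^k-x^{k-1})$.

(4) Choose a closed convex set $Q_k$ with $P(z^k)\cap Q_{k-1}\subseteq Q_k\subseteq D$ over which $y^k$ still minimizes $f(z^k,\cdot)+\alpha_k\omega$. Set $k=k+1$ and go to Step 1.

By induction $C\subseteq Q_k$, so Step 2 has a unique solution. The choice $Q_k=P(z^k)\cap Q_{k-1}$ is always admissible, but one inequality normally suffices. Starting from $\ell_0=0$, take

$$Q_k=\{y\in D:\ell_k(y)\le0\},\qquad\ell_k=\mu\,\ell_{k-1}+\sum_i\lambda_i\,g_i(z^k,\cdot),$$

where $(\mu,\lambda)\ge0$ are Lagrange multipliers of the $m+1$ affine inequalities in Step 2. The objective plus $\ell_k$ is at least the optimal value throughout $D$, so this $Q_k$ is admissible.

Such multipliers exist if $D$ is a polytope and $f(z^k,\cdot)$ and $\omega$ are restrictions of finite convex functions on $\mathbb R^n$. They also exist if $C$ meets the relative interior of $D$ (for both facts see [17, Theorem 28.2]). In the setting of [3], the subproblem therefore has just one additional linear inequality.

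To state the rules, set $\Delta_k=\|y^k-y^{k-1}\|$ and

$$e_k(y)=\Gamma(z^k,x^k;y,y^k)/\tau_k.$$

Since $\|x^k-z^k\|=\tau_k\Delta_k$, assumption (3) gives

$$e_k(y)\le\Delta_k\,\sigma(\|y-y^k\|). \tag{5}$$

For $j\ge1$ let $\theta_j=2e_j(y^{j+1})/(\Delta_j^2+\Delta_{j+1}^2)$, with $0/0=0$. This number is computed from four values of $f$ after iteration $j+1$.

**Rule A.** $M_1=M_2=M_0$. For $k\ge3$, set $M_k=M_{k-1}$ if $\theta_{k-2}\le M_{k-1}$, and $M_k=2\theta_{k-2}$ otherwise.

**Rule B.** $M_k=M_0\sqrt{k+1}$.

The same rule is used throughout a run, so $M_k$ is nondecreasing. The analysis uses the weights

$$a_k=k(k+1),\qquad A_k=\sum_{j=1}^ka_j=\frac{k(k+1)(k+2)}3,\qquad\beta_k=4M_ka_{k+1}\qquad(k\ge0).$$

For $k\ge1$ they satisfy $\tau_k=a_k/A_k$, $\alpha_k=\beta_k/A_k$, $a_{k+1}/A_k=3/k$ and $A_kx^k=\sum_{j=1}^ka_jy^j$. We also set

$$r_k(y)=\max\Big\{0,\ e_k(y)-\tfrac12M_{k-1}\big(\Delta_k^2+\|y-y^k\|^2\big)\Big\},$$

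$$W_k=\sum_{j=1}^k(\beta_j-\beta_{j-1})\,\omega(y^j),\qquad S_k=\frac14\sum_{j=1}^k\beta_{j-1}\Delta_j^2,\qquad E_k=\sum_{j=1}^{k-1}a_jr_j(y^{j+1}).$$

All these quantities are nonnegative. The results of this section rest on the following inequality.

**Lemma 3.1.** *For all $k\ge1$ and $y\in Q_k$,*

$$W_k+S_k+\tfrac14\beta_k\|y-y^k\|^2\le A_kf(x^k,y)+\beta_k\omega(y)+E_k+a_kr_k(y). \tag{6}$$

**Proof.** Let $V_j=A_jf(x^j,y^j)+\beta_j\omega(y^j)$, so that $V_0=0$. For $j\ge1$, Step 4 and strong convexity give

$$A_j[f(z^j,y)-f(z^j,y^j)]+\beta_j[\omega(y)-\omega(y^j)]\ge\tfrac12\beta_j\|y-y^j\|^2,\qquad\forall\,y\in Q_j.$$

Replacing $z^j$ by $x^j$ subtracts $a_je_j(y)$ from the left-hand side. Hence

$$A_jf(x^j,y)+\beta_j\omega(y)\ge V_j+\tfrac12\beta_j\|y-y^j\|^2-a_je_j(y),\qquad\forall\,y\in Q_j. \tag{7}$$

With $e_0=0$, this also holds for $j=0$, because $y^0$ minimizes $\omega$ over $D$.

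Step 3 and condition (2) give

$$A_{j+1}f(x^{j+1},y^{j+1})\ge A_jf(x^j,y^{j+1}).$$

Since $y^{j+1}\in Q_j$, we may take $y=y^{j+1}$ in (7). We obtain

$$V_{j+1}\ge V_j+(\beta_{j+1}-\beta_j)\,\omega(y^{j+1})+\tfrac12\beta_j\Delta_{j+1}^2-a_je_j(y^{j+1}).$$

Summing over $j=0,\dots,k-1$ and using (7) with $j=k$ yields

$$A_kf(x^k,y)+\beta_k\omega(y)\ge W_k+2S_k+\tfrac12\beta_k\|y-y^k\|^2-\sum_{j=1}^{k-1}a_je_j(y^{j+1})-a_ke_k(y).$$

Finally, $a_jM_{j-1}=\beta_{j-1}/4\le\beta_j/4$, so every $u\in D$ satisfies

$$a_je_j(u)\le\tfrac18\beta_{j-1}\Delta_j^2+\tfrac18\beta_j\|u-y^j\|^2+a_jr_j(u).$$

Apply this to each error term. Each quantity $\frac18\beta_{j-1}\Delta_j^2$ occurs at most twice, so the error terms add up to at most $S_k+\frac18\beta_k\|y-y^k\|^2+E_k+a_kr_k(y)$. This proves (6). □

The first theorem needs no constraint qualification.

**Theorem 3.1.** *The following statements hold for all $k\ge1$.*

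*a) Suppose that the coupling is $L$-Lipschitz and Rule A is used. With $\bar M=\max\{M_0,2L\}$,*
$$\varphi(x^k)\le\frac{96\,\bar M\,\Omega}{k}.$$
*If $M_0\ge L$, then $M_k$ is constant and $\varphi(x^k)\le12M_0\Omega/k$.*

*b) If Rule B is used, then*
$$\varphi(x^k)\le\frac{17M_0\Omega+3\sigma(R)^2/M_0}{\sqrt k}.$$

*c) In both cases $v(x^k)\le18H\Omega/(k+2)$, and every cluster point of $\{x^k\}$ solves (EP).*

**Proof.** a) By (5), $\theta_j\le L$, and therefore $M_k\le\bar M$. Each change at least doubles $M_k$, so $M_k$ is eventually constant. Rule A ensures $\theta_j\le M_{j+2}$, whence

$$r_j(y^{j+1})\le(M_{j+2}-M_{j-1})R^2.$$

It follows that $\{E_k\}$ is bounded and that $E_k\le3\bar MR^2a_k\le24\bar M\Omega a_k$. Moreover, $r_k(y)\le LR^2\le4\bar M\Omega$ and $\beta_k\omega(y)\le4\bar M\Omega a_{k+1}$. Thus (6) gives

$$S_k\le A_kf(x^k,y)+32\bar M\Omega\,a_{k+1},\qquad\forall\,y\in Q_k. \tag{8}$$

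Since $C\subseteq Q_k$ and $a_{k+1}/A_k=3/k$, the first bound follows.

If $M_0\ge L$, then $M_k=M_0$ for all $k$, and all the functions $r_j$ vanish by (5). In this case (6) gives $-f(x^k,y)\le\alpha_k\omega(y)\le12M_0\Omega/k$.

b) Put $s=\|y-y^j\|$ and $M=M_{j-1}=M_0\sqrt j$. By (5),

$$e_j(y)-\tfrac M2(\Delta_j^2+s^2)\le\frac{\sigma(s)^2}{2M}-\frac{Ms^2}2.$$

The right-hand side can be positive only if $s<\sigma(R)/M$. Hence

$$r_j(y)\le\frac{\sigma_j^2}{2M_0\sqrt j},\qquad\sigma_j:=\sigma\big(\min\{R,\sigma(R)/M_{j-1}\}\big)\to0. \tag{9}$$

Consequently $E_k+a_kr_k(y)\le a_k\sqrt k\,\sigma(R)^2/M_0$. Now (6) gives

$$\varphi(x^k)\le\alpha_k\Omega+\tau_k\sqrt k\,\sigma(R)^2/M_0,$$

which implies the stated bound.

c) Lemma 2.3 gives $A_kv(x^k)\le A_{k-1}v(x^{k-1})+\frac H2\tau_ka_k\Delta_k^2$. Summing,

$$A_kv(x^k)\le\tfrac H2U_k,\qquad U_k:=\sum_{j=1}^k\tau_ja_j\Delta_j^2. \tag{10}$$

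Since $\tau_ja_j\le3j$ and $\Delta_j^2\le8\Omega$, we have

$$U_k\le12\,\Omega\,a_k. \tag{11}$$

Thus $v(x^k)\le6H\Omega\tau_k$. The claim on cluster points follows from the continuity of $\varphi$ and $v$. □

The proof bounds the larger quantity $\max_{y\in Q_k}[-f(x^k,y)]$. This gives a stopping test which does not involve the nonlinear constraints.

When an exact penalty constant exists, feasibility improves by a full order. The algorithm does not use this constant, and the leading term of the bound does not depend on it.

**Theorem 3.2.** *Suppose that the coupling is $L$-Lipschitz, Rule A is used, and $\Lambda$ is an exact penalty constant at some solution. Set $\kappa=\Lambda H/M_0$. Then, for all $k\ge1$,*

$$v(x^k)\le648\,H\Omega\left(\frac{\bar M}{M_0}\,\frac1{k^2}+\frac{\kappa^2}{k^3}\right).$$

**Proof.** Let $x^*$ be that solution. Set $T_k=\sum_{j=1}^ka_j\Delta_j^2$ and $B=32\Omega\bar M/M_0$, and note that $M_0T_k\le S_k$. Lemma 2.2 b) and (10) give

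$$A_kf(x^k,x^*)\le\tfrac12\Lambda HU_k. \tag{12}$$

Thus (8) implies $T_k\le Ba_{k+1}+\frac\kappa2U_k$.

Let $p=\lfloor3\kappa\rfloor$ and $k>p$. Since $\kappa\tau_j\le1$ for $j>p$, we have $\kappa(U_k-U_p)\le T_k-T_p$. Therefore

$$T_k-T_p\le2Ba_{k+1}+\kappa U_p.$$

We have $\tau_ka_{k+1}=3(k+1)$ and $0\le(\tau_j-\tau_{j+1})a_{j+1}\le3$. Summation by parts then gives

$$\begin{aligned}U_k-U_p&=\tau_k(T_k-T_p)+\sum_{j=p+1}^{k-1}(\tau_j-\tau_{j+1})(T_j-T_p)\\&\le2B\,[3(k+1)+3(k-1)]+\kappa\tau_{p+1}U_p\ \le\ 12Bk+U_p.\end{aligned}$$

Hence $U_k\le12Bk+2U_p$, which is also true for $k\le p$. By (11), $U_p\le24\Omega p^2\le216\Omega\kappa^2$. So

$$U_k\le432\,\Omega\,(k\bar M/M_0+\kappa^2),$$

and the result follows from (10) and $A_k\ge k^3/3$. □

By Lemma 2.2 a), the function $\omega$ has a unique minimizer over the solution set. The algorithm selects this point.

**Theorem 3.3.** *Let $x^*$ minimize $\omega$ over the solution set of (EP). Suppose that there is an exact penalty constant at $x^*$, as is the case under Slater's condition. In both cases a) and b) of Theorem 3.1, the sequences $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ converge to $x^*$, and $v(x^k)=o(1/k^2)$.*

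**Proof.** In both cases $\beta_k\to\infty$, the ratios $\beta_{2k}/\beta_{k-1}$ are bounded, and $E_k=o(\beta_k)$. The last property holds under Rule A because $\{E_k\}$ is bounded. Under Rule B it follows from (9), since $\beta_k$ has the order $k^{5/2}$.

Moreover, the positive numbers $w_j=(\beta_j-\beta_{j-1})/a_j$ are eventually nonincreasing. Under Rule A they eventually equal $8M/j$, where $M$ is the final value of $M_k$. Under Rule B,

$$w_j=4M_0\Big(\sqrt{j+1}-\sqrt j+\frac{2\sqrt{j+1}}j\Big).$$

First, we prove that

$$\liminf_{k\to\infty}W_k/\beta_k\ge\omega(x^*). \tag{13}$$

The cluster points of $\{x^k\}$ are solutions, so $\liminf\omega(x^k)\ge\omega(x^*)$. Fix $\delta>0$. By convexity of $\omega$, for all large $j$,

$$G_j:=\sum_{i=1}^ja_i\big(\omega(y^i)-\omega(x^*)+\delta\big)\ge A_j\big(\omega(x^j)-\omega(x^*)+\delta\big)\ge0.$$

Summation by parts gives

$$W_k-(\beta_k-\beta_0)(\omega(x^*)-\delta)=w_kG_k+\sum_{j=1}^{k-1}(w_j-w_{j+1})G_j.$$

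All the terms with a large index are nonnegative, so the right-hand side is bounded below uniformly in $k$. Dividing by $\beta_k$, letting $k\to\infty$ and then $\delta\downarrow0$ proves (13).

Next, $U_k=\sum_{j\le k}(\tau_j/M_{j-1})(S_j-S_{j-1})$ and $\tau_j/M_{j-1}\to0$. Hence (12) gives $A_kf(x^k,x^*)\le\frac12S_k+O(1)$. By (5), we also have $a_kr_k(x^*)\le\gamma\beta_k\Delta_k$ with $\gamma=\sigma(R)/(4M_0)$. Insert these bounds and (13) into (6) with $y=x^*$. We get a sequence $\varepsilon_k\to0$ such that

$$\frac{S_k}{2\beta_k}+\frac14\|y^k-x^*\|^2\le\varepsilon_k+\gamma\Delta_k. \tag{14}$$

It remains to show that $\Delta_k\to0$. By (14), $S_k=O(\beta_k)$. Therefore the right-hand side of

$$\sum_{j=k+1}^{2k}\Delta_j^2\le\frac{4S_{2k}}{\beta_k} \tag{15}$$

is bounded. So for each $k$ there is $k'\in(k,2k]$ with $\Delta_{k'}=O(k^{-1/2})$. Applying (14) at $k'$ yields $S_k\le S_{k'}=o(\beta_k)$. Since $\beta_{k-1}\Delta_k^2\le4S_k$, we get $\Delta_k\to0$.

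Now (14) gives $y^k\to x^*$. The weighted averages $x^k$ have the same limit, and so have the points $z^k$.

Finally, the right-hand side of (15) is now known to tend to zero. As $\tau_ja_j\le3j$, we obtain $U_{2k}-U_k=o(k)$. Summing over dyadic blocks gives $U_k=o(k)$, and (10) gives $v(x^k)=o(1/k^2)$. □

By Lemma 2.1 a), the results for Rule B apply to every problem covered by the convergence theorem of [3].

## 4 Optimality and applications

**Optimality.** We use the following result of Nemirovsky [13]. There is an absolute constant $c>0$ with this property. For every $k$ and every deterministic method which receives $b$ and performs $k$ multiplications by $A$ and $A^T$, there is a system $Au=b$, of large enough dimension, such that $\|A\|_2\le1$, some solution $u^*$ lies in the unit ball, and the output $u$ satisfies $\|Au-b\|_2\ge c/k$.

For the gap, let $m=0$, let $D$ be the product of two Euclidean unit balls, and consider the monotone $L$-Lipschitz operator $F(u,w)=L\,(A^Tw,\ b-Au)$. Then

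$$\langle F(u,w),(u,w)-(u^*,w')\rangle=L\langle Au-b,w'\rangle,$$

so $\varphi(u,w)\ge L\|Au-b\|_2$. Thus no deterministic method with $k$ evaluations of $F$ can guarantee a gap below $cL/k$.

For the violation, let $D$ be the unit ball, $f=0$ and $c_1(u)=\frac H2\|Au-b\|_2^2$. Here $\Lambda=0$ is an exact penalty constant. No deterministic method with $k$ evaluations of $c_1$ and $\nabla c_1$ can guarantee a violation below $c^2H/(2k^2)$.

On a variational inequality, one iteration of the algorithm uses one linearization of the constraints and at most two evaluations of $F$. Hence the orders in Theorems 3.1 a) and 3.2 cannot be improved uniformly in the dimension. The $o(1/k^2)$ statement of Theorem 3.3 concerns a fixed problem, so there is no conflict.

**Monotone bifunctions.** Suppose that $f$ is continuously differentiable and satisfies $f(x,y)+f(y,x)\le0$ instead of (2). Let $F(x)=\nabla_yf(x,x)$. Convexity gives $\langle F(x),y-x\rangle\le f(x,y)$. Hence $F$ is monotone, and the gap function of its variational inequality dominates $\varphi$. The two problems have the same solutions, by the optimality condition for minimizing $f(x^*,\cdot)$ over $C$. If $F$ is Lipschitz, the results of Section 3 therefore apply to (EP) through this variational inequality.

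**Monotone games.** Consider $N$ players. Player $i$ chooses $x_i$ in the simplex of $\mathbb R^{d_i}$ and has a differentiable cost which is convex in $x_i$. Let $F_i$ be its gradient with respect to $x_i$, and use the norm $\|x\|=(\sum_i\|x_i\|_1^2)^{1/2}$. Let $\mathcal E(x)$ be the sum over the players of the largest gain from a unilateral deviation at $x$.

**Corollary 4.1.** *Suppose that $F=(F_1,\dots,F_N)$ is monotone and $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, with $L>0$. Start from the uniform strategies $x^0=y^0$, and let each player compute*

$$z_i^k=(1-\tau_k)x_i^{k-1}+\tau_ky_i^{k-1},\qquad y_i^k=\operatorname{softmax}\Big(-\frac{k}{12L}F_i(z^k)\Big),\qquad x_i^k=(1-\tau_k)x_i^{k-1}+\tau_ky_i^k.$$

*Then, with $G$ the maximum of $\|F\|_*$ over the strategy profiles,*

$$\mathcal E(x^k)\le\frac{12L\sum_i\ln d_i}k,\qquad\mathcal E(z^k)\le\frac{12L\big(N+\sum_i\ln d_i\big)+6G\sqrt N}k.$$

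*All three sequences converge to the Nash equilibrium of maximum total entropy.*

**Proof.** Take $m=0$, $Q_k=D$, $M_0=L$, $f(x,y)=\langle F(x),y-x\rangle$ and $\omega(y)=\sum_i(\ln d_i+\sum_jy_{ij}\ln y_{ij})$. The displayed iteration is then the algorithm with Rule A. Convexity of the costs gives $\mathcal E\le\varphi$, so the first bound is Theorem 3.1 a). The second follows because $\varphi$ is $(G+LR)$-Lipschitz, $\|z^k-x^k\|\le3R/k$ and $R\le2\sqrt N$. Convergence is Theorem 3.3 with $\Lambda=0$. □

Each player only observes its own gradient at the played profile $z^k$. The operator may be nonlinear, and for given $L$ and $G$ the bounds are logarithmic in the numbers of actions.

**Network oligopoly.** In the Nash–Cournot model of [3, Section 4], the function $f(\cdot,y)$ is concave, so (2) holds. One of the production costs has the exponent $11/6$, so the associated operator is not Lipschitz near zero production. However, production and transportation costs cancel in $\Gamma$. Only the terms $-y_{ij}\,p_j(y_{ij}+\sum_{l\ne i}x_{lj})$ remain, and they are smooth for the inverse demand functions $p_j$ used there. Thus the coupling is Lipschitz. Under the boundedness and Slater assumptions of [3], the algorithm with Rule A converges to a normalized equilibrium. The gap is at most $O(1/k)$, and the violation of the congestion constraints is $O(1/k^2)$.

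## References

[1] Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. **102**, 407–456 (2005)

[2] Bigi, G., Castellani, M., Pappalardo, M.: A new solution method for equilibrium problems. Optim. Methods Softw. **24**, 895–911 (2009)

[3] Bigi, G., Passacantando, M.: Gap functions and penalization for solving equilibrium problems with nonlinear constraints. Comput. Optim. Appl. **53**, 323–346 (2012)

[4] Cai, Y., Luo, H., Wei, C.-Y., Zheng, W.: From average-iterate to last-iterate convergence in games: a reduction and its applications. Preprint (2025)

[5] Cai, Y., Zheng, W.: Doubly optimal no-regret learning in monotone games. In: Proc. ICML (2023)

[6] Chen, Z., Mazumdar, E.: Last-iterate convergence for generalized Frank-Wolfe in monotone variational inequalities. In: Proc. NeurIPS (2024)

[7] Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Proc. COLT (2020)

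[8] Fan, K.: A minimax inequality and applications. In: Inequalities III, pp. 103–113. Academic Press, New York (1972)

[9] Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)

[10] Kiwiel, K.C.: Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. Math. Program. **69**, 89–109 (1995)

[11] Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)

[12] Mastroeni, G.: Gap functions for equilibrium problems. J. Glob. Optim. **27**, 411–426 (2003)

[13] Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)

[14] Nemirovski, A.: Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)

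[15] Nesterov, Yu.: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. **16**, 235–249 (2005)

[16] Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: Proc. COLT (2013)

[17] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[18] Taji, K., Fukushima, M.: A new merit function and a successive quadratic programming algorithm for variational inequality problems. SIAM J. Optim. **6**, 704–713 (1996)

[19] Tran-Dinh, Q., Luo, Y.: Halpern-type accelerated and splitting algorithms for monotone inclusions. arXiv:2110.08150 (2021)

[20] Wu, Y., Luo, Q., Ouyang, Y.: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026)

[21] Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C.: Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981 (2026)

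[22] Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. In: Proc. ICML (2021)

[23] Zhang, L., He, N., Muehlebach, M.: Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859 (2024)

[24] Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization. arXiv:2210.05807 (2022)

[25] Zhu, D.L., Marcotte, P.: Modified descent methods for solving the monotone variational inequality problem. Oper. Res. Lett. **14**, 111–120 (1993)
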